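# On Farkas-Type Theorems and Lagrangian Duality for Generalized Convex Functions: A Minimum Norm Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenk and Kassay proved finite dimensional Farkas-type theorems for nearly $K$-subconvexlike and for closely $K$-convexlike functions, each under a relative interior regularity condition. We give one short proof of both theorems under the original assumptions. The multiplier is obtained from minimum norm points. No separation theorem is used, and no result on the convexity of the closure or the relative interior of a nearly convex set. Their strong duality theorem, which also requires a generalized Slater condition, follows.

**Keywords:** generalized convexity, Farkas-type theorems, minimum norm problem, Lagrangian duality.

## 1. Introduction

In this paper we give a simpler proof of the main result of Frenk and Kassay (Ref. 1). This is their Farkas-type Theorem 3.3, for nearly $K$-subconvexlike functions $f:D\to\mathbf R^m$ such that $f(D)+K$ has a nonempty relative interior. The same argument proves their Theorem 3.4 on closely $K$-convexlike functions, under the regularity condition of that theorem. The idea is that suitable slightly contracted copies of the closure of $f(D)+K$ miss the origin. Each copy has a point of minimum norm, and the directions of these points accumulate at a multiplier.

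Section 2 contains the definitions and three elementary observations. In Section 3 we prove the Farkas-type theorems and compare the proof with earlier ones. In Section 4 we add a generalized Slater condition and deduce the strong duality result, Theorem 4.1 of Ref. 1. The only result of convex analysis used without proof is that a nonempty convex subset of $\mathbf R^m$ has a nonempty relative interior (Ref. 2, Theorem 6.2).

## 2. On nearly convex sets and generalized convex functions

For $S\subset\mathbf R^m$ we write $\mathrm{cl}(S)$ for the closure, $\mathrm{aff}(S)$ for the affine hull, and $\mathrm{ri}(S)$ for the interior of $S$ relative to $\mathrm{aff}(S)$. Sets of the following kind were studied by Green and Gustin (Ref. 3) and by Aleman (Ref. 4).

**Definition 2.1.** Let $0<\alpha<1$. A set $S\subset\mathbf R^m$ is *nearly convex with ratio $\alpha$* if $(1-\alpha)S+\alpha S\subset S$. It is *nearly convex* if this holds for some ratio.

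Closures and affine images of such a set are clearly nearly convex with the same ratio. For $y\in S$ the map $z\mapsto y+\alpha(z-y)$ sends $S$ into itself, and iterating it gives

$$(1-t)S+tS\subset S\qquad\text{for } t=\alpha,\alpha^2,\alpha^3,\dots \tag{1}$$

These values of $t$ are enough for the familiar variational inequality at a point of minimum norm.

**Lemma 2.1.** If $M\subset\mathbf R^m$ is nonempty, closed and nearly convex, and $0\notin M$, then some $y\in M$ satisfies $y^Tz>0$ for all $z\in M$.

**Proof.** Let $y$ be a point of $M$ of minimum Euclidean norm and let $z\in M$. By (1) we have $\|y+t(z-y)\|^2\ge\|y\|^2$ for $t=\alpha^n$, that is,

$$2y^T(z-y)+t\|z-y\|^2\ge0 .$$

Letting $n\to\infty$ gives $y^Tz\ge\|y\|^2>0$. $\square$

The statement is not new, since closed nearly convex sets are known to be convex (Ref. 4), but we do not need that fact. Best approximation from nearly convex sets was studied by Cobzaş and Muntean (Ref. 5). Working only with a null sequence of step lengths is also the idea behind Ho's notion of near convexity at a point (see Ref. 6, Definition 2.2).

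From now on $D$ is a nonempty set, $f:D\to\mathbf R^m$ is a function, and $K\subset\mathbf R^m$ is a nonempty convex cone. Thus $K+K\subset K$ and $sK\subset K$ for $s>0$. The cone need not be closed, contain the origin or have interior points. Its dual cone is $K^*:=\{y\mid y^Tk\ge0\ \forall k\in K\}$. We put

$$A:=f(D)+K,\qquad B:=f(D)+\mathrm{ri}(K),$$

and use the terminology of Ref. 1.

**Definition 2.2.** The function $f$ is *(nearly) $K$-convexlike* if $A$ is (nearly) convex, *(nearly) $K$-subconvexlike* if $B$ is (nearly) convex, and *closely $K$-convexlike* if $\mathrm{cl}(A)$ is convex.

Our last observation is standard and is also used in Ref. 1. Since $0\in\mathrm{cl}(K)$, the set $\mathrm{aff}(K)$ is a linear subspace. For $k\in K$ and $t>0$, the set $k+t\,\mathrm{ri}(K)$ is open in this subspace and contained in $K$, so it lies in $\mathrm{ri}(K)$. Fixing some $k_0\in\mathrm{ri}(K)$, we obtain

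$$A+tk_0\subset B\subset A\qquad\text{for all } t>0. \tag{2}$$

Letting $t\downarrow0$ shows that $\mathrm{cl}(A)=\mathrm{cl}(B)$.

## 3. The Farkas-type theorems

Cases (a) and (b) of the next result are Theorems 3.3 and 3.4 of Ref. 1. There the membership $y^*\in\mathrm{aff}(f(D)+K)$ is stated only in case (a). We prove it in both cases, since it is needed for strong duality.

**Theorem 3.1.** Suppose that one of the following conditions holds:

(a) $f$ is nearly $K$-subconvexlike and $\mathrm{ri}(f(D)+K)\neq\emptyset$;

(b) $f$ is closely $K$-convexlike and $\mathrm{ri}(f(D)+K)=\mathrm{ri}(\mathrm{cl}(f(D)+K))$.

If $0\notin f(D)+\mathrm{ri}(K)$, then there is a nonzero $y^*\in K^*\cap\mathrm{aff}(f(D)+K)$ with

$$(y^*)^Tf(x)\ge0\qquad\text{for all } x\in D. \tag{3}$$

**Proof.** It suffices to find a nonzero $y^*\in\mathrm{aff}(A)$ with $(y^*)^Tz\ge0$ for all $z\in A$. Indeed, then $(y^*)^T(f(x)+sk)\ge0$ for all $x\in D$, $k\in K$ and $s>0$. Letting $s\downarrow0$ gives (3), and letting $s\to\infty$ gives $y^*\in K^*$.

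If $0\notin\mathrm{aff}(A)$, Lemma 2.1 with $M=\mathrm{aff}(A)$ provides such a vector. So assume that $\mathrm{aff}(A)$ is a linear subspace.

Let $\alpha$ be a ratio for $B$ in case (a), and let $\alpha=1/2$ in case (b). In both cases $\mathrm{cl}(A)=\mathrm{cl}(B)$ is nearly convex and $\mathrm{ri}(A)$ is nonempty. Fix $a\in\mathrm{ri}(A)$. For $t=\alpha,\alpha^2,\dots$ consider the closed nearly convex set

$$M_t:=(1-t)\,\mathrm{cl}(A)+t(a+k_0).$$

We claim that

$$M_t\subset B. \tag{4}$$

Let $z\in\mathrm{cl}(A)$. In case (a), choose $b\in B$ so close to $z$ that the point $w:=a+\frac{1-t}{t}(z-b)$ of $\mathrm{aff}(A)$ lies in $A$. Then $w+k_0\in B$ by (2), and (1) yields

$$(1-t)z+t(a+k_0)=(1-t)b+t(w+k_0)\in B.$$

In case (b), the set $(1-t)z+t\,\mathrm{ri}(A)$ is open in $\mathrm{aff}(A)=\mathrm{aff}(\mathrm{cl}(A))$ and, by convexity, is contained in $\mathrm{cl}(A)$. Hence $(1-t)z+ta\in\mathrm{ri}(\mathrm{cl}(A))\subset A$, and adding $tk_0$ gives a point of $B$ by (2). This proves (4).

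Since $0\notin B$, Lemma 2.1 applies to each $M_t$. After normalization it gives a unit vector $y_t\in\mathrm{aff}(A)$ such that

$$y_t^T\big((1-t)z+t(a+k_0)\big)>0\qquad\text{for all } z\in A.$$

Let $y^*$ be a cluster point of these vectors as $t=\alpha^n\to0$. Then $y^*$ is a unit vector in $\mathrm{aff}(A)$, and $(y^*)^Tz\ge0$ for all $z\in A$. $\square$

Corollaries 3.1 and 3.2 of Ref. 1 are special cases.

**Corollary 3.1.** Condition (a) holds if $f$ is $K$-subconvexlike. It also holds if $f$ is nearly $K$-convexlike and $\mathrm{ri}(f(D)+K)\ne\emptyset$.

**Proof.** The sets $B\subset A$ have the same closure, hence the same affine hull, so $\mathrm{ri}(B)\subset\mathrm{ri}(A)$. If $B$ is convex, this gives $\mathrm{ri}(A)\neq\emptyset$.

For the second assertion, the argument preceding (2) shows that $\mathrm{ri}(K)$ is convex and $K+\mathrm{ri}(K)=\mathrm{ri}(K)$. Thus $B=A+\mathrm{ri}(K)$, and this sum is nearly convex whenever $A$ is. $\square$

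We now compare this proof with earlier ones. In Ref. 1, case (a) rests on three results:

- the identity $\mathrm{ri}(S+K)=\mathrm{ri}(S+\mathrm{ri}(K))$ for $\mathrm{ri}(S+K)\neq\emptyset$ (Theorem 3.2 there), obtained through a chain of identities between affine hulls;
- Aleman's theorem that the relative interior of a nearly convex set is convex;
- a proper separation theorem (Theorem 3.1 there), whose boundary case is quoted from Ref. 7.

Later work on duality (Refs. 8–10) uses almost convex sets, that is, sets $S$ with convex closure and $\mathrm{ri}(\mathrm{cl}(S))\subset S$. Alternative theorems in terms of the quasi relative interior are given in Ref. 11. The shortest proof of case (a) that we can assemble from earlier work first transfers the regularity condition from $A$ to $B$. It then shows that $\mathrm{cl}(B)$ is convex, shows that $\mathrm{ri}(\mathrm{cl}(B))\subset B$, and applies a separation theorem.

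Both routes reduce the problem to a convex one and then invoke separation. The proof above has no such reduction. It runs the usual proof of the supporting hyperplane theorem directly on the given sets, using only the ratios $\alpha^n$. Taking $K=\{0\}$ and $f(D)$ convex shows that it proves the separation of a point from a convex set along the way.

The individual devices are classical. Taking a limit of normalized nearest point directions is a textbook construction of supporting hyperplanes (Ref. 7). Absorbing the error $z-b$ into a neighbourhood of $a$ is the usual proof of the line segment principle (Ref. 2, Theorem 6.1), which has a counterpart for nearly convex sets in Ref. 4. Our contribution is to combine them through the sets $M_t$, so that the intermediate theorems are not needed.

## 4. Application to optimization problems: strong Lagrangian duality

Let $C\subset\mathbf R^p$ be a nonempty closed convex cone, and let $F:D\to\mathbf R$ and $G:D\to\mathbf R^p$. Consider the problem

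$$v(P):=\inf\{F(x)\mid x\in D,\ G(x)\in-C\}, \tag{P}$$

with Lagrangian $L(x,\lambda):=F(x)+\lambda^TG(x)$ on $D\times C^*$. A pair $(\bar x,\bar\lambda)\in D\times C^*$ is a *saddlepoint* of $L$ if

$$L(\bar x,\lambda)\le L(\bar x,\bar\lambda)\le L(x,\bar\lambda)\qquad\text{for all } x\in D,\ \lambda\in C^*.$$

The last assertion of the following theorem is Theorem 4.1 of Ref. 1. The deduction from the Farkas-type theorem is the standard one, also followed there, and it needs only that $v(P)$ is finite.

**Theorem 4.1.** Let $f:=(F,G)$ and $K:=\mathbf R_+\times C$ satisfy condition (a) or (b) of Theorem 3.1. Suppose that $v(P)$ is finite and that the generalized Slater condition $0\in\mathrm{ri}(G(D)+C)$ holds. Then some $\bar\lambda\in C^*$ satisfies

$$\inf_{x\in D}L(x,\bar\lambda)=\sup_{\lambda\in C^*}\,\inf_{x\in D}L(x,\lambda)=v(P). \tag{5}$$

If $\bar x$ is an optimal solution of (P), then $(\bar x,\bar\lambda)$ is a saddlepoint of $L$.

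**Proof.** Conditions (a) and (b) are invariant under translation, so one of them holds for $h:=(F-v(P),G)$. We have $\mathrm{ri}(K)\subset(0,\infty)\times C$, and no feasible $x$ has $F(x)<v(P)$. Therefore $0\notin h(D)+\mathrm{ri}(K)$. Theorem 3.1 gives a nonzero $(\mu,\lambda^*)\in\mathrm{aff}(h(D)+K)$ with $\mu\ge0$, $\lambda^*\in C^*$ and

$$\mu\,(F(x)-v(P))+(\lambda^*)^TG(x)\ge0\qquad\text{for all } x\in D. \tag{6}$$

Suppose that $\mu=0$. Then $\lambda^*\ne0$ and $(\lambda^*)^Tz\ge0$ for all $z\in G(D)+C$. Projecting onto the last $p$ coordinates shows that $\lambda^*\in\mathrm{aff}(G(D)+C)$. By the Slater condition this affine hull is a linear subspace, and $-\varepsilon\lambda^*\in G(D)+C$ for small $\varepsilon>0$. This gives $-\varepsilon\|\lambda^*\|^2\ge0$, a contradiction.

Hence $\mu>0$. With $\bar\lambda:=\lambda^*/\mu$, relation (6) says that $L(x,\bar\lambda)\ge v(P)$ on $D$. Since also $L(x,\lambda)\le F(x)$ for feasible $x$ and $\lambda\in C^*$, we obtain (5). For an optimal $\bar x$ the same two inequalities give

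$$L(\bar x,\lambda)\le F(\bar x)\le L(x,\bar\lambda)\qquad\text{for all } x\in D,\ \lambda\in C^*.$$

Taking $(x,\lambda)=(\bar x,\bar\lambda)$ shows that $F(\bar x)=L(\bar x,\bar\lambda)$, so $(\bar x,\bar\lambda)$ is a saddlepoint. $\square$

## 5. Conclusions

Both Farkas-type theorems of Frenk and Kassay follow, under their original convexity and regularity conditions, from the inclusion (4) and a minimum norm argument. With the generalized Slater condition, their saddlepoint theorem follows as well. The regularity conditions serve only to construct the sets $M_t$ and verify (4), and Examples 3.1 and 3.3 of Ref. 1 show that they cannot simply be omitted. The proof uses compactness and nonempty relative interiors, so, like the original results, it is confined to finite dimensional image spaces.
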